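# Depth Is Diffusion Time: How Far Flat Minima Extrapolate in Deep Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Restricted Isometry Property (RIP), the interpolating deep linear network with the least trace of Hessian approximately minimizes the nuclear norm, whatever its depth. We ask what depth contributes when the data cover the matrix only locally, so that a prediction must combine many overlapping observations. We observe blocks of a low-rank matrix along an arbitrary connected bipartite graph. The latent covariances of the blocks may differ by bounded scale factors and by a small change of shape. We show that depth acts as the running time of a random walk on this graph. When the shapes agree, the flattest network of depth $L$ has error $O(t/L)$ on blocks that are $t$ steps from the data. It recovers the whole matrix exactly once $L$ is of the order of the inverse spectral gap, and it tolerates shape changes of the order of the Cheeger constant. Both thresholds are optimal up to constants on graphs of bounded degree. On long cycles, deep flat minima are exact while nuclear norm minimization has constant relative error.

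## 1 Introduction

Label noise drives SGD toward interpolating solutions whose Hessian has small trace (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). Gatmiry et al. (2023) studied the resulting bias in deep matrix factorization. For RIP measurements they found an approximate power of the nuclear norm, and depth changes only the exponent and the prefactor. For a single measurement they found that depth can move the bias toward the Frobenius norm. Neither regime gives a reason to make the network deep.

One fully observed block of a matrix is, up to normalization, a perfect RIP instance. Suppose that a network is trained on many such blocks, which share rows and columns. *Does flatness join the blocks together, and over what distance?* We show that it does, and that the depth sets the distance.

**Blockwise observations.** Partition the rows of a $d_L\times d_0$ matrix into groups $a\in\mathcal R$ and its columns into groups $b\in\mathcal C$. Group $x\in\mathcal V=\mathcal R\sqcup\mathcal C$ has size $m_x$. A *pattern* is a connected bipartite graph with edge set $\mathcal E\subseteq\mathcal R\times\mathcal C$. We observe the block $M^*_{ab}$ of the ground truth for each edge, which gives $n=\sum_{\mathcal E}m_am_b$ entries. Groups of size one give ordinary matrix completion.

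**Flattest interpolators.** Let $L\ge2$ and $W_j\in\mathbb R^{d_j\times d_{j-1}}$, with all $d_j\ge\min(d_0,d_L)$. The end-to-end matrix and the loss are
$$E(\mathbf W)=W_L\cdots W_1,\qquad \mathcal L(\mathbf W)=\frac1n\sum_{(a,b)\in\mathcal E}\|E(\mathbf W)_{ab}-M^*_{ab}\|_F^2 .$$
A *flattest interpolator* $\mathbf W^*$ minimizes $\operatorname{tr}\nabla^2\mathcal L$ subject to $\mathcal L=0$. Lemma 2 shows that one exists for the ground truths below.

### 1.1 Main Results

**Definition 1 (Homogeneous ground truth).** Let $\kappa\ge1$ and $\epsilon\in[0,1]$. A rank-$r$ matrix $M^*$ is *$(\kappa,\epsilon)$-homogeneous* if $M^*_{ab}=X_aX_b^\top$ with $X_x\in\mathbb R^{m_x\times r}$ and
$$\tfrac1{m_x}X_x^\top X_x=s_xS_x,\qquad e^{-\epsilon}\Sigma\preceq S_x\preceq e^{\epsilon}\Sigma,\qquad \frac{\max_a s_a}{\min_a s_a}\cdot\frac{\max_b s_b}{\min_b s_b}\le\kappa .$$
Here $s_x>0$, $\Sigma\succ0$ and $\operatorname{tr}\Sigma=1$. We call $s_x$ the *scale* and $S_x$ the *shape* of group $x$.

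Using one $\Sigma$ for rows and columns is only a choice of latent basis. Every rank-one matrix without zero entries is homogeneous with $\epsilon=0$ and some $\kappa$.

Let $\pi(a,b)=m_am_b/n$ on $\mathcal E$, with marginals $\pi(a)$ and $\pi(b)$. The random walk on the pattern moves from $x$ to a neighbor $x'$ with probability $\pi(x,x')/\pi(x)$. Start it at a row group drawn from $\pi$. For odd $t$, let $\pi_t$ be the joint law of its positions at times $0$ and $t$. Then $\pi_1=\pi$ is the training distribution, and $\pi_t$ tends to the product $\pi^\times$ of the marginals. We measure error by
$$\operatorname{err}_{ab}(M)=\min\{1,\ \|M_{ab}-M^*_{ab}\|_*^2/\|M^*_{ab}\|_*^2\}.$$

**Theorem 1 (Range of extrapolation).** *There is an absolute constant $C$ such that, for every pattern, every $(\kappa,\epsilon)$-homogeneous $M^*$, every flattest interpolator and every odd $t$,*
$$\mathbb E_{\pi_t}\operatorname{err}_{ab}(E(\mathbf W^*))\le C\kappa\,t\Big(\frac{\log\kappa}{L}+\epsilon\Big).$$

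Our main result is that the error vanishes exactly at a finite depth. It involves three parameters of the pattern.

- The *spectral gap* is $\gamma=1-\sigma_2$, where $\sigma_2$ is the second singular value of the matrix $\pi(a,b)/\sqrt{\pi(a)\pi(b)}$, or zero if there is none.
- The *Cheeger constant* is $h=\min_{\emptyset\ne\mathcal S\subsetneq\mathcal V}\pi(\partial\mathcal S)/\pi^\times(\partial\mathcal S)\le1$. Here $\partial\mathcal S$ consists of the pairs in $\mathcal R\times\mathcal C$ with exactly one member in $\mathcal S$.
- The *degree* is $\Delta=\max_{\mathcal E}\max\{\pi(a),\pi(b)\}/\pi(a,b)$. For equal group sizes this is the maximum degree of the graph.

**Theorem 2 (Exact recovery).** *Let $M^*$ be $(\kappa,\epsilon)$-homogeneous. Every flattest interpolator satisfies $E(\mathbf W^*)=M^*$ in each of the following cases.*

1. *$\epsilon=0$ and $L\ge35\,\kappa^3\log(2\kappa)/\gamma$.*
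2. *$\epsilon\le ch$ and $L\ge C/\gamma$, where $c,C>0$ depend only on $\kappa$ and $\lambda_{\min}(\Sigma)$.*

In particular, sufficiently deep flat minima recover a rank-one matrix without zero entries from any spanning tree of entries. This uses $d_0+d_L-1$ observations, exactly the number of degrees of freedom.

The next two results show that both thresholds are necessary on each individual pattern, up to a factor $O(\Delta)$.

**Theorem 3 (Lower bound on the depth).** *For every pattern and every $r\le\min_xm_x$, some $(4,0)$-homogeneous $M^*$ of rank $r$ is recovered by no flattest interpolator of depth $2\le L\le1/(100\Delta\gamma)$.*

**Theorem 4 (Limit on the change of shape).** *For every pattern with $\Delta h\le1/100$ and every $2\le r\le\min_xm_x$, some $(1,8\Delta h)$-homogeneous $M^*$ with $\Sigma=I_r/r$ is recovered by no flattest interpolator of any depth.*

**Corollary 1 (Separation from the nuclear norm).** *Let the pattern be a cycle with $k$ row groups and $k$ column groups, all of the same size $m\ge r$, with $k$ sufficiently large. For some $(4,0)$-homogeneous $M^*$ of rank $r$, and absolute constants $c,C>0$:*

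1. *Every flattest interpolator of depth $L\ge Ck^2$ recovers $M^*$.*
2. *Every flattest interpolator of depth $L\le ck^2$, and every minimum nuclear norm completion, has average error at least $c$ over all blocks.*

The walk on this cycle satisfies $\pi_t\ge\pi^\times/2$ after $O(k^2)$ steps. Taking $k\asymp\sqrt L$ shows that the range $t\asymp L$ in Theorem 1 cannot be extended.

| Quantity | Order | Theorems |
|---|---|---|
| Range of extrapolation when $\epsilon=0$ | $L$ steps | 1, Corollary 1 |
| Depth needed for exact recovery | $1/\gamma$ | 2, 3 |
| Tolerated change of shape when $r\ge2$ | $h$ | 2, 4 |

*Table 1. Worst-case behavior of flattest interpolators for bounded degree, fixed $\kappa\ge4$ and $\Sigma=I_r/r$ with $r$ fixed.*

## 2 Related Work

**Flatness regularization in matrix factorization.** Ding et al. (2022) showed that at depth two the trace of Hessian induces a weighted nuclear norm. They proved exact recovery for Gaussian matrix and bilinear sensing, and approximate recovery for uniformly sampled completion. Stéphanovitch and Stromme (2026) proved recovery for label noise SGD itself, at depth two with Gaussian measurements. The closest work is Gatmiry et al. (2023). From it we take the layerwise formula for the trace, the use of AM-GM across layers, and the device of differentiating along a change of hidden basis. None of these works proves that depth improves recovery, and in the diagonal model of Ding et al. depth weakens the bias toward sparsity. We know of no earlier result relating the depth of a flat minimum to the geometry of the observations.

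**Connectivity and implicit bias.** Arora et al. (2019) and Razin and Cohen (2020) gave evidence that gradient descent from small initialization prefers low rank to low norm. Bai et al. (2024) found that, at depth two, this preference depends on whether the observation graph is connected. Those works concern trajectories. Our results concern the minimizers of a regularizer and quantify how well connected the graph must be.

**Completion from deterministic patterns.** Connectivity is necessary for completion (Candès and Recht, 2009). In our model it is also sufficient, since one can propagate the factors along a spanning tree, as Bishop and Yu (2014) do with overlapping blocks. Cosse and Demanet (2021) solve the rank-one case at the second level of the Lasserre hierarchy. Guarantees for norm minimization, such as those of Bhojanapalli and Jain (2014), require strong expansion. Simchowitz et al. (2023) use missing blocks to model combinatorial distribution shift. Our aim is to determine when flatness finds the completion without being told the rank. Using a spectral gap to align vectors along a graph is familiar from synchronization problems (Demanet and Jugnon, 2017).

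## 3 Preliminaries

**Notation.** The letters $a$, $b$, $x$ range over $\mathcal R$, $\mathcal C$, $\mathcal V$. An unmarked norm is Euclidean or Frobenius, and $\|P\|_K^2=\operatorname{tr}(P^\top KP)$. We write $[z]_1=\min\{1,z\}$. Define probability distributions on $\mathcal E$ by
$$\mu\propto\pi s_as_b,\qquad \mu_1\propto\pi s_a,\qquad\mu_L\propto\pi s_b,\qquad\mu_j=\mu\quad(1<j<L).$$
Let $Z_j$ be the normalizing constant of $\mu_j$, and let $\mu^\times$ be the product of the marginals of $\mu$. Let $\kappa_{\mathcal R}$ and $\kappa_{\mathcal C}$ be the two ratios in Definition 1. Then
$$\kappa_{\mathcal C}^{-1}\le\mu_1/\mu\le\kappa_{\mathcal C},\qquad \kappa_{\mathcal R}^{-1}\le\mu_L/\mu\le\kappa_{\mathcal R},\qquad \max(\mu/\pi)\le\kappa\min(\mu/\pi).\tag{1}$$

The following inequalities are standard, and the first is the Markov type inequality of Ball (1992). Appendix A gives a proof.

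**Lemma 1.** *Let $f$ map $\mathcal V$ to a Hilbert space, let $\phi:\mathcal V\to\mathbb R$, and let $t$ be odd.*

1. $\mathbb E_{\pi_t}\|f_a-f_b\|^2\le t\,\mathbb E_\pi\|f_a-f_b\|^2$.
2. $\mathbb E_{\mu^\times}\|f_a-f_b\|^2\le(\kappa^2/\gamma)\,\mathbb E_\mu\|f_a-f_b\|^2$.
3. $\mathbb E_{\mu^\times}|\phi_a-\phi_b|\le(\kappa^2/h)\,\mathbb E_\mu|\phi_a-\phi_b|$. *The same holds with $[|\phi_a-\phi_b|]_1$ on both sides.*

## 4 Exact Formulation of Flatness in Terms of Chains

Each hidden layer gives a factorization of the end-to-end matrix. We express these factorizations in the coordinates of the ground truth.

**Definition 2 (Chain).** A *chain* $P$ is a family of matrices $P^j_x$ with $r$ rows, for $1\le j<L$, such that $N_{ab}=P^j_a(P^j_b)^\top$ does not depend on $j$ and equals $I_r$ on every edge. It represents the completion $M(P)_{ab}=X_aN_{ab}X_b^\top$. With $y^j_x=\|P^j_x\|^2_{S_x}$ and $y_b^0=y_a^L=1$, its *energy* is
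$$H(P)=\sum_{j=1}^L\log\mathbb E_{\mu_j}\big[y^j_a\,y^{j-1}_b\big].$$

Thus $M(P)=M^*$ exactly when $N_{ab}=I_r$ for all pairs.

Call a family $p=(p_x)$ in a Euclidean space *admissible* if $\langle p_a,p_b\rangle=1$ on every edge. Its *slack* and its *defect* are
$$\psi(p)=\mathbb E_\mu\log\big(\|p_a\|^2\|p_b\|^2\big)\ge0,\qquad \delta(p)=\mathbb E_{\mu^\times}\big[|\langle p_a,p_b\rangle-1|\big]_1 .$$
The slack measures how far Cauchy–Schwarz is from equality on the data. The defect is a test error.

For a chain, each family $\Sigma^{1/2}P^j$ is admissible. Use (1) to replace $\mu_1$ and $\mu_L$ by $\mu$, use $S_x\succeq e^{-\epsilon}\Sigma$, and apply Jensen's inequality. This gives
$$\sum_{j=1}^{L-1}\psi(\Sigma^{1/2}P^j)\le H(P)+\log\kappa+2(L-1)\epsilon.\tag{2}$$

**Lemma 2.** *The energy attains its minimum. Flattest interpolators exist, and their end-to-end matrices are exactly the matrices $M(P)$ for chains $P$ of minimum energy.*

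*Proof.* On a sublevel set of $H$, inequality (2) bounds $\|P^j_a\|_\Sigma\|P^j_b\|_\Sigma$ above on every edge, and this product is at least one. The rescaling $(P^j_a,P^j_b)\mapsto(cP^j_a,P^j_b/c)$ preserves $H$. After using it to normalize one vertex for each $j$, connectivity bounds all $P^j_x$. Only inner products of rows matter, so $r|\mathcal V|$ columns suffice. The minimum is therefore attained.

*From networks to chains.* Put $U_j=W_L\cdots W_{j+1}$ and $V_j=(W_j\cdots W_1)^\top$, with $U_L=I$ and $V_0=I$. Write $U_{j,a}$ and $V_{j,b}$ for their row blocks. At an interpolator, the trace of Hessian is twice the mean squared gradient norm of the observed entries. The gradient of entry $(i,i')$ with respect to $W_j$ is the outer product of row $i$ of $U_j$ and row $i'$ of $V_{j-1}$. Hence
$$\operatorname{tr}\nabla^2\mathcal L=2\sum_{j=1}^LT_j,\qquad T_j=\frac1n\sum_{(a,b)\in\mathcal E}\|U_{j,a}\|^2\|V_{j-1,b}\|^2 .\tag{3}$$
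The matrices $P^j_a=X_a^\dagger U_{j,a}$ and $P^j_b=X_b^\dagger V_{j,b}$ form a chain. Moreover $\|U_{j,a}\|^2\ge\|X_aP^j_a\|^2=m_as_ay^j_a$, with equality only if $U_{j,a}=X_aP^j_a$, and likewise for $V_{j,b}$. So $T_j\ge Z_j\mathbb E_{\mu_j}[y_a^jy_b^{j-1}]$, and AM-GM gives
$$\operatorname{tr}\nabla^2\mathcal L\ge2L(Z_1\cdots Z_L)^{1/L}e^{H(P)/L}.\tag{4}$$
Equality forces $E(\mathbf W)=M(P)$.

*From chains to networks.* A chain gives factorizations $M(P)=U_jV_j^\top$ with blocks $X_aP^j_a$ and $X_bP^j_b$. If one factor lacks full column rank, multiply both on the right by an orthonormal basis of that factor's row space. This preserves the product and increases no row norm. After repeating, all factors have full column rank, equal to $\operatorname{rank}M(P)$.

Then $U_{j-1}=U_jW_j$ and $V_j^\top=W_jV_{j-1}^\top$ for invertible matrices $W_2,\dots,W_{L-1}$. Set $W_1=V_1^\top$ and $W_L=U_{L-1}$, and pad with zeros. Rescaling $W_j$ by $c_j$, with $\prod_jc_j=1$, divides $T_j$ by $c_j^2$, so we can make all $T_j$ equal. The resulting network represents $M(P)$, and its trace is at most the right side of (4). The two directions together prove the lemma. ∎

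## 5 Results for Connected Patterns

The proofs compare two kinds of layers. The middle layers favor small slack, which aligns neighboring groups. The first and last layers weight the groups differently and can profit from misalignment. We proceed in three steps.

1. Section 5.1 shows that the slack of a middle layer is at least a multiple of $\gamma$ times the defect.
2. Section 5.2 shows that an outer layer gains at most a constant times the defect.
3. Section 5.3 combines the estimates.

### 5.1 The Cost in a Middle Layer

For an admissible family, put $\hat p_x=p_x/\|p_x\|$, $\phi_a=\log\|p_a\|$ and $\phi_b=-\log\|p_b\|$. Define
$$D(x,x')=|\phi_x-\phi_{x'}|+\|\hat p_x-\hat p_{x'}\|^2 .$$
The first term is the squared $L^2$ distance between the indicators of $[\min\phi,\phi_x]$ and $[\min\phi,\phi_{x'}]$. So $D$ is a squared Hilbert distance. In particular, $D(x,x'')\le2D(x,x')+2D(x',x'')$.

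**Lemma 3.** *Every admissible family satisfies the following.*

1. $\mathbb E_\mu D\le\frac32\psi(p)$ *and* $\delta(p)\le2\,\mathbb E_{\mu^\times}D\le3\kappa^2\psi(p)/\gamma$.
2. *If $D(a,b)\le1$, then $\|p_a\|\|p_b\|\le3$. If $x,x'$ are on the same side and $D(x,x')\le1$, then $\|p_x-p_{x'}\|\le3\sqrt{D(x,x')}\,\|p_{x'}\|$.*
3. *If $\psi(p)=0$, then $p_a$ does not depend on $a$.*

*Proof.* Write $\langle p_a,p_b\rangle=e^u\cos\theta$ with $u=\phi_a-\phi_b$. On an edge, $\cos\theta=e^{-u}$ and $u\ge0$, so $D=u+2(1-e^{-u})\le3u$. Since $\psi(p)=2\mathbb E_\mu u$, the first bound follows. For an arbitrary pair,
$$\big[|e^u\cos\theta-1|\big]_1\le\big[|e^u-1|\big]_1+1-\cos\theta\le2D(a,b).$$
Lemma 1(2) now gives the rest of part 1.

In part 2, the first claim is $e^u\le e$. For the second, write $p_x/\|p_{x'}\|=e^v\hat p_x$ with $|v|\le D\le1$. Then $\|e^v\hat p_x-\hat p_{x'}\|\le2D+\sqrt D\le3\sqrt D$.

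If $\psi(p)=0$, part 1 makes $D$ vanish identically, which proves part 3. ∎

### 5.2 The Gain in an Outer Layer

**Lemma 4.** *Let $p$ be admissible, and let $\nu$ be a distribution on $\mathcal R$ with $\alpha^{-1}\le\nu(a)/\mu(a)\le\alpha$. Then*
$$\log\mathbb E_\nu\|p_a\|^2+\mathbb E_\mu\log\|p_b\|^2\ge-5\alpha\log(2\alpha)\,\delta(p).$$
*The same holds with rows and columns exchanged.*

*Proof.* We pair each column with an independent row, and fall back on an observed neighbor when that row is badly predicted. Draw $(a',b)\sim\mu$ and, independently, $a''\sim\nu$. Let $\mathcal F$ be the event $\langle p_{a''},p_b\rangle<1/2$. Set $a=a'$ on $\mathcal F$ and $a=a''$ otherwise. Let $\xi=[|\langle p_{a''},p_b\rangle-1|]_1$, so that $\mathbb E\xi\le\alpha\delta(p)$.

On $\mathcal F$ we have $\langle p_a,p_b\rangle=1$. Also $2\log z\ge-3(1-z)$ on $[1/2,1]$. Cauchy–Schwarz therefore gives
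$$\mathbb E\log\big(\|p_a\|^2\|p_b\|^2\big)\ge-3\,\mathbb E[\xi\mathbf 1_{\mathcal F^c}].\tag{5}$$

Let $\lambda$ be the law of $a$, and let $\sigma(\cdot)=\Pr(a'=\cdot,\ \mathcal F)$. Then $\lambda\le\nu+\sigma$ and $\sigma\le\alpha\nu$. The total mass of $\sigma$ is $\Pr(\mathcal F)\le2\mathbb E[\xi\mathbf 1_{\mathcal F}]$. By Jensen's inequality,
$$
\begin{aligned}
\mathbb E_\lambda\log\|p_a\|^2-\log\mathbb E_\nu\|p_a\|^2&\le\sum\lambda\log\frac\lambda\nu\le\sum(\nu+\sigma)\log\Big(1+\frac\sigma\nu\Big)\\
&\le2\big(1+\log(1+\alpha)\big)\,\mathbb E[\xi\mathbf 1_{\mathcal F}].
\end{aligned}
$$
Subtract this from (5). Both $3$ and $2+2\log(1+\alpha)$ are at most $5\log(2\alpha)$, so the claim follows. ∎

### 5.3 Extrapolation and Recovery of the Ground Truth

*Proof of Theorem 1.* Let $P$ be a chain of minimum energy. The chain with all $P^j_x=I_r$ has energy at most $2(L-1)\epsilon$. By (2), some $p=\Sigma^{1/2}P^j$ satisfies
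$$\psi(p)\le4\epsilon+\frac{\log\kappa}{L-1}.$$
Let $a,b',b$ be the positions of the walk at times $0,1,t$. Since $N_{ab'}=I$,
$$\Sigma^{1/2}(N_{ab}-I)\Sigma^{1/2}=p_a(p_b-p_{b'})^\top .$$
The singular values of $X_x\Sigma^{-1/2}/\sqrt{m_xs_x}$ lie in $[e^{-\epsilon/2},e^{\epsilon/2}]$. Hence the relative nuclear norm error of block $(a,b)$ is at most $e^{2\epsilon}\|p_a\|\|p_b-p_{b'}\|$. For an absolute constant $C'\ge1$, it follows that
$$\operatorname{err}_{ab}\le C'\big(D(a,b')+D(b,b')\big)\le3C'\big(D(a,b')+D(a,b)\big).$$
The first inequality is trivial if the sum exceeds one, and follows from Lemma 3(2) otherwise. Finally, Lemmas 1(1) and 3(1) give $\mathbb E_{\pi_t}D\le t\,\mathbb E_\pi D\le\frac32\kappa t\,\psi(p)$. ∎

*Proof of Theorem 2(1).* Let $P$ have minimum energy, so $H(P)\le0$. Put $p^j=\Sigma^{1/2}P^j$. Since $\epsilon=0$, we have $y^j_x=\|p^j_x\|^2$. All $p^j$ have the same defect $\delta$, because $\langle p^j_a,p^j_b\rangle=\operatorname{tr}(\Sigma N_{ab})$.

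Apply Jensen's inequality to the terms $1<j<L$ of $H$, and regroup by superscript:
$$
\begin{aligned}
H(P)\ge{}&\Big(\log\mathbb E_{\mu_1}y^1_a+\mathbb E_\mu\log y^1_b\Big)+\sum_{j=2}^{L-2}\psi(p^j)\\
&+\Big(\mathbb E_\mu\log y_a^{L-1}+\log\mathbb E_{\mu_L}y_b^{L-1}\Big).
\end{aligned}\tag{6}
$$
Let $\psi(p^j)$ be the smallest term in the middle sum. Lemma 4 with $\alpha=\kappa$, followed by Lemma 3(1), gives
$$0\ge(L-3)\psi(p^j)-10\kappa\log(2\kappa)\,\delta\ge\Big(L-3-\frac{30\kappa^3\log(2\kappa)}\gamma\Big)\psi(p^j).$$
The coefficient is positive, so $\psi(p^j)=0$. By Lemma 3(3), $P^j_a$ does not depend on $a$. For any pair $(a,b)$ and any neighbor $a'$ of $b$, we get $N_{ab}=N_{a'b}=I$. ∎

When $\epsilon>0$, the differences in shape must also be cancelled. Appendix B does this by routing them through the graph, which is where the Cheeger constant enters.

## 6 Matching Lower Bounds

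### 6.1 Insufficient Depth

We bend the factorization along the slowest mode of the walk. The first two layers together gain a fixed amount, while each layer pays only $O(\Delta\gamma)$ times that amount.

*Proof of Theorem 3.* We may assume $\gamma<1$. The second pair of singular vectors gives a function $u$ on $\mathcal V$ that is nonzero and has $\pi$-mean zero on each side, with
$$\mathbb E_\pi[u_b\mid a]=(1-\gamma)u_a,\qquad\mathbb E_\pi[u_a\mid b]=(1-\gamma)u_b .$$
Choose its sign so that $\pi(u_b>0)\le1/2$. As in the usual proof of Cheeger's inequality, we pass to the positive part. We have $\mathbb E_\pi[u_a^+u_b^+]\ge\mathbb E_\pi[u_a^+u_b]=(1-\gamma)\mathbb E_\pi(u_a^+)^2$, and symmetrically. Normalize $u^+$ on each side to obtain $f\ge0$ with
$$\mathbb E_\pi f_a^2=\mathbb E_\pi f_b^2=1,\qquad\mathbb E_\pi(f_a-f_b)^2\le2\gamma .$$

*The ground truth.* Take any $\Sigma$, all $S_x=\Sigma$ and all $s_a=1$. Take $s_b=1$ where $f_b>0$ and $s_b=4$ elsewhere. Then $\mu_1=\pi$ and $\mu_j=\mu$ for all $j\ge2$. Since $\mathbb E_\pi s_b\ge5/2$, we have $\mu\le\frac85\pi$ and $\mathbb E_\mu f_b^2\le\frac25$.

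*A chain of negative energy.* Let $\tau=1/(2\Delta\max f^2)$ and
$$w_x=\big(\sqrt{1-\tau f_x^2},\ \sqrt\tau f_x\big).$$
On an edge, put $c_{ab}=1-\langle w_a,w_b\rangle=\frac12\|w_a-w_b\|^2$. The map $v\mapsto\sqrt{1-v^2}$ is $1$-Lipschitz on $[0,1/\sqrt2]$, so $c_{ab}\le\tau(f_a-f_b)^2$. Let $z_x$ be the sum of $c$ over the edges at $x$. Each vertex has at most $\Delta$ neighbors, and the definition of $\Delta$ gives
$$z_x\le\tfrac12,\qquad \mathbb E_\pi z_a\le2\Delta\gamma\tau,\qquad\mathbb E_\pi z_b\le2\Delta\gamma\tau .$$

Extend $w_x$ to a vector $q_x$ by appending one coordinate per edge $(a,b)$. It equals $\sqrt{c_{ab}}$ at the two endpoints and zero elsewhere. Then $q$ is admissible. Set $q^j=q$ for $j\ge2$. To form $q^1$, multiply the second coordinate by $\sqrt{2/3}$ on rows and by $\sqrt{3/2}$ on columns. This preserves every $\langle q_a,q_b\rangle$, so $P^j_x=I_r\otimes(q^j_x)^\top$ is a chain. It has
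$$y^1_a=1+z_a-\tfrac13\tau f_a^2,\qquad y^1_b=1+z_b+\tfrac12\tau f_b^2,\qquad y^j_x=1+z_x\quad(1<j<L).$$
All these numbers are at most $2$, so $y^j_ay_b^{j-1}-1\le2z_a+(y_b^{j-1}-1)$ for $j\ge2$. Using $\log v\le v-1$ and $L\Delta\gamma\le1/100$,
$$H(P)\le-\frac\tau3+\frac\tau5+\frac{48}5L\Delta\gamma\tau\le-\frac\tau{30}.$$

*The error of a minimizer.* Here $\mu_L=\mu$, so Jensen's inequality can be applied to every term $j\ge2$. It shows that the energy of any chain is at least the first bracket of (6), also when $L=2$. By Lemma 4, that bracket is at least $-20\log(8)\,\delta$. So every minimizing chain has defect $\delta=\Omega(\tau)$.

The relative nuclear norm error of block $(a,b)$ equals $\|\Sigma^{1/2}(N_{ab}-I)\Sigma^{1/2}\|_*$, which is at least $|\operatorname{tr}(\Sigma N_{ab})-1|$. Since $\mu^\times\le3\pi^\times$, Cauchy–Schwarz gives
$$\mathbb E_{\pi^\times}\operatorname{err}_{ab}(E(\mathbf W^*))=\Omega(\tau^2),\tag{7}$$
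with an absolute implied constant. In particular $E(\mathbf W^*)\ne M^*$. ∎

*Proof of Corollary 1.* On the cycle, $\Delta=2$, $\gamma=\Theta(k^{-2})$ and $\pi^\times$ is uniform. Take the ground truth constructed above. Part 1 follows from Theorem 2(1). On each side, $u$ is a sinusoid over one full period, so $\max f=O(1)$ and $\tau=\Omega(1)$. Then (7) gives the claim for $L\le ck^2$. At $L=2$, formula (3) is a multiple of $\|W_1\|^2+\|W_2\|^2$. The end-to-end matrices of its minimizers are exactly the minimum nuclear norm completions. ∎

### 6.2 Excessive Change of Shape

*Proof of Theorem 4.* Let $\mathcal S$ attain $h$, and put $\mathcal B=\mathcal S\cap\mathcal C$ and $w=\pi(\partial\mathcal S)>0$. Passing to the complement if necessary, assume $\pi(\mathcal B)\le1/2$. We have $\pi(\mathcal S\cap\mathcal R)\le\pi(\mathcal B)+w$, so $w\le h(2\pi(\mathcal B)+w)$. Hence $0<w\le3h\pi(\mathcal B)$.

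Let $\mathcal A$ be the set of neighbors of $\mathcal B$, and let $\eta=6\Delta h\le0.06$. Each member of $\mathcal A\setminus\mathcal S$ lies on an edge of the cut, so
$$\pi(\mathcal A)\le\pi(\mathcal B)+w+\Delta w\le(1+\eta)\pi(\mathcal B)\le0.53 .$$
Put $\zeta_a=-\eta$ on $\mathcal A$ and $\zeta_a=\eta\pi(\mathcal A)/(1-\pi(\mathcal A))$ elsewhere, so that $\mathbb E_\pi\zeta_a=0$. Take
$$s_x=1,\qquad S_b=\tfrac1rI_r,\qquad S_a=\tfrac1r\operatorname{diag}(1+\zeta_a,1-\zeta_a,1,\dots,1).$$
Since $|\zeta_a|\le1.13\eta$, this ground truth is $(1,8\Delta h)$-homogeneous. All $\mu_j$ equal $\pi$.

Consider a chain that represents $M^*$, and let $P^j_{x,i}$ be row $i$ of $P^j_x$. Then $\|P^j_{a,i}\|\|P^j_{b,i}\|\ge1$ for all pairs $(a,b)$. Two applications of Jensen's inequality, together with $\mathbb E_\pi S_a=I_r/r$, give
$$H\ge\sum_{j=1}^{L-1}\sum_{i=1}^r\mathbb E_{\pi^\times}\Big[(S_a)_{ii}\log\big(\|P^j_{a,i}\|^2\|P^j_{b,i}\|^2\big)\Big]\ge0 .$$

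For a competitor, start from $P^j_x=[I_r\ \ 0]\in\mathbb R^{r\times(r+1)}$. Replace its first row by $v=(1,0,\dots,0,\sqrt\tau)$ on $\mathcal A$ and by $v/(1+\tau)$ on $\mathcal B$. This is a chain, because every neighbor of $\mathcal B$ lies in $\mathcal A$. As $\tau\to0$, its energy is
$$\frac{(L-1)\tau}r\big((1-\eta)\pi(\mathcal A)-\pi(\mathcal B)\big)+O(\tau^2).$$
The bracket is at most $-\eta^2\pi(\mathcal B)<0$. So the minimum energy is negative, and Lemma 2 finishes the proof. ∎

## 7 Conclusion and Future Directions

When the data cover a matrix only locally, depth determines how far flatness carries information. For bounded degree, the spectral gap fixes the depth needed for exact recovery, and the Cheeger constant fixes how much the shapes may differ.

Our results concern global minimizers, exact labels and fully observed blocks. We have not optimized the dependence on $\kappa$, and the upper and lower bounds differ by a factor $\Delta$ on patterns of large degree. It remains open whether label noise SGD reaches these minimizers, and whether a similar law holds in nonlinear networks.

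## A Proof of Lemma 1

It suffices to treat real-valued $f$. Expand its restrictions to $\mathcal R$ and $\mathcal C$ in the singular functions of $\pi$, with coefficients $\alpha_i$ and $\beta_i$, padding with zeros if needed. The top singular functions are constant, and
$$\mathbb E_{\pi_t}(f_a-f_b)^2=\sum_i\big(\alpha_i^2+\beta_i^2-2\sigma_i^t\alpha_i\beta_i\big).$$
If $\alpha_i\beta_i\le0$, the summand is at most its value at $t=1$. Otherwise, write it as $(\alpha_i-\beta_i)^2+2(1-\sigma_i^t)\alpha_i\beta_i$ and use $1-\sigma_i^t\le t(1-\sigma_i)$. This proves part 1.

For $i\ge2$, the summand at $t=1$ is at least $\gamma(\alpha_i^2+\beta_i^2)$, which is $\gamma$ times its limit as $t\to\infty$. The summand for $i=1$ does not depend on $t$. This proves part 2 for $\pi$, with constant $1/\gamma$.

For part 3, integrate $h\pi^\times(\partial\mathcal S)\le\pi(\partial\mathcal S)$ over $v\in\mathbb R$, with $\mathcal S=\{\phi>v\}$ or $\mathcal S=\{v\le\phi<v+1\}$. This gives the two claims for $\pi$, with constant $1/h$.

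Passing from $\pi$ to $\mu$ costs a factor $\max(\mu/\pi)^2/\min(\mu/\pi)$, which is at most $\kappa^2$ by (1). ∎

## B Proof of Theorem 2(2)

In this appendix, $C$ and all implied constants depend only on $\kappa$ and $\lambda_{\min}(\Sigma)$. Note that $r\le1/\lambda_{\min}(\Sigma)$.

### B.1 Two Auxiliary Lemmas

The first lemma is the usual duality between flows and cuts.

**Lemma 5.** *Let $\zeta:\mathcal V\to\mathbb R$ satisfy $\mathbb E_\mu\zeta_a=\mathbb E_\mu\zeta_b=0$. There is $\xi:\mathcal E\to\mathbb R$ whose sum over the edges at each $x$ is $\mu(x)\zeta_x$, and*
$$|\xi_{ab}|\le(2\kappa^2/h)\max|\zeta|\cdot\mu(a,b).$$

*Proof.* For every $\phi:\mathcal V\to\mathbb R$,
$$\mathbb E_\mu[\zeta_a\phi_a-\zeta_b\phi_b]=\mathbb E_{\mu^\times}[(\zeta_a+\zeta_b)(\phi_a-\phi_b)].$$
By Lemma 1(3), this is a linear functional of the edge differences $\phi_a-\phi_b\in L^1(\mu)$, with norm at most $(2\kappa^2/h)\max|\zeta|$. By Hahn–Banach it equals $\sum_{\mathcal E}\xi_{ab}(\phi_a-\phi_b)$ for some $\xi$ with the stated bound. Compare the coefficients of $\phi_x$. ∎

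The second lemma controls the whole matrix error linearly in the slack.

**Lemma 6.** *Let $Q_aQ_b^\top=I_r$ on every edge. Let $\rho\succeq\frac12\lambda_{\min}(\Sigma)I$ have trace one, and put $p=\rho^{1/2}Q$. Then*
$$\mathbb E_{\mu^\times}\big[h\|Q_aQ_b^\top-I\|\big]_1\le C\psi(p)/\gamma .$$

*Proof.* Draw a reference edge $(a_0,b_0)\sim\mu$ independently of $(a,b)$. Define
$$\Phi_a=(Q_a-Q_{a_0})Q_{b_0}^\top,\qquad\Phi_b=-Q_{a_0}(Q_b-Q_{b_0})^\top,\qquad\Gamma_{ab}=(Q_a-Q_{a_0})(Q_b-Q_{b_0})^\top .$$
Then $Q_aQ_b^\top-I=\Phi_a-\Phi_b+\Gamma_{ab}$. Let $\bar D=D(a,a_0)+D(b,b_0)+D(a_0,b_0)$. By Lemma 3(2),
$$\bar D\le1\quad\Longrightarrow\quad\|\Gamma_{ab}\|\le C\bar D\ \text{ and }\ \|\Phi_a-\Phi_b\|\le C.\tag{8}$$
Whether $(a,b)$ has law $\mu$ or $\mu^\times$, the pairs $(a,b_0)$ and $(a_0,b)$ have law $\mu^\times$. The relaxed triangle inequality and Lemma 3(1) give $\mathbb E\bar D\le C\psi(p)/\gamma$ in both cases.

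On edges, $\Phi_a-\Phi_b=-\Gamma_{ab}$. Apply the truncated form of Lemma 1(3) to each entry of $\Phi$, and average over the reference edge:
$$\mathbb E\,\mathbb E_{\mu^\times}\big[\|\Phi_a-\Phi_b\|\big]_1\le\frac Ch\,\mathbb E\,\mathbb E_\mu\big[\|\Gamma_{ab}\|\big]_1\le\frac{C\psi(p)}{h\gamma}.$$
Finally, (8) and $h\le1$ imply the pointwise bound
$$\big[h\|Q_aQ_b^\top-I\|\big]_1\le C\bar D+Ch\big[\|\Phi_a-\Phi_b\|\big]_1 .$$
Take expectations. ∎

### B.2 Completing the Proof

**Step 1: a reference chain.** Consider chains of the form $P^j_a=g_j$, $P^j_b=g_j^{-\top}$ with $g_j$ invertible. By the compactness argument of Lemma 2, one of them has the least energy $\bar H$ in this class. Replacing $g_j$ by a multiple of $(g_jg_j^\top)^{1/2}$, we may assume that $g_j\succ0$ and
$$\operatorname{tr}(\Sigma g_j^2)=\operatorname{tr}(\Sigma g_j^{-2})=:t_j .$$
Write $\bar y^j_x$ for the values of $y$ on this chain. For $1\le j<L$, they lie within a factor $e^{\epsilon}$ of $t_j$. Define distributions $\bar\mu_j\propto\mu_j\bar y^j_a\bar y_b^{j-1}$ and matrices
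$$R^j_a=\bar\mu_j(a)\frac{g_jS_ag_j}{\bar y^j_a},\qquad R^j_b=\bar\mu_{j+1}(b)\frac{g_j^{-1}S_bg_j^{-1}}{\bar y^j_b}.$$
Differentiating $H$ along $g_j\exp(\tau A)$ at $\tau=0$, for each symmetric $A$, gives
$$\sum_aR^j_a=\sum_bR^j_b=:\rho_j,\qquad\operatorname{tr}\rho_j=1.\tag{9}$$
Thus $\rho_j$ lies within a factor $e^{2\epsilon}$, in the semidefinite order, of both $g_j\Sigma g_j/t_j$ and $g_j^{-1}\Sigma g_j^{-1}/t_j$. Testing on eigenvectors of $g_j$ shows that $e^{-\epsilon}I\preceq g_j\preceq e^\epsilon I$. Uniformly in $j$ and $L$, it follows that
$$\rho_j=\Sigma+O(\epsilon),\qquad R^j_a=\mu_j(a)(\rho_j+O(\epsilon)),\qquad R^j_b=\mu_{j+1}(b)(\rho_j+O(\epsilon)).\tag{10}$$
For $\epsilon\le ch$ with $c$ small, we have $\rho_j\succeq\frac12\lambda_{\min}(\Sigma)I$.

**Step 2: routing the differences in shape.** Let $\theta=1/(2\kappa)$. By (9), the error terms $R^j_a-\mu_j(a)\rho_j$ and $R^j_b-\mu_{j+1}(b)\rho_j$ sum to zero on each side. Apply Lemma 5 entrywise, using (1) and (10). This gives symmetric matrices $\Xi^j_{ab}=O(\epsilon/h)\mu(a,b)$ on the edges, whose sums at the vertices are these error terms.

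For $c$ small enough, $K^j_{ab}=\theta\mu(a,b)\rho_j+\Xi^j_{ab}$ is positive definite, and
$$
\begin{aligned}
R^j_a&=\sum_{b\sim a}K^j_{ab}+\big(\mu_j(a)-\theta\mu(a)\big)\rho_j,\\
R^j_b&=\sum_{a\sim b}K^j_{ab}+\big(\mu_{j+1}(b)-\theta\mu(b)\big)\rho_j .
\end{aligned}\tag{11}
$$
The coefficients of $\rho_j$ are positive by (1).

**Step 3: comparing energies.** Let $P$ be any chain of minimum energy. Put $Q^j_a=g_j^{-1}P^j_a$, $Q^j_b=g_jP^j_b$ and $p^j=\rho_j^{1/2}Q^j$. Then $Q^j_a(Q^j_b)^\top=g_j^{-1}N_{ab}g_j$, so $p^j$ is admissible. Also $y^j_x/\bar y^j_x=\|Q^j_x\|^2_{R^j_x}/\operatorname{tr}R^j_x$, and
$$H(P)-\bar H=\sum_{j=1}^L\log\mathbb E_{\bar\mu_j}\bigg[\frac{y^j_a\,y^{j-1}_b}{\bar y^j_a\,\bar y^{j-1}_b}\bigg].$$
For $K\succ0$, define $\Lambda^j_x(K)=\operatorname{tr}K\cdot\log(\|Q^j_x\|_K^2/\operatorname{tr}K)$. As in (6), Jensen's inequality gives $H(P)-\bar H\ge\sum_{j=1}^{L-1}B_j$, where
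$$B_j=\sum_x\Lambda^j_x(R^j_x)\quad(2\le j\le L-2),\qquad B_1=\log\sum_a\|Q^1_a\|^2_{R^1_a}+\sum_b\Lambda^1_b(R^1_b).$$
The term $B_{L-1}$ is defined like $B_1$, with the two sides exchanged.

Recall the log-sum inequality for positive numbers:
$$\Big(\sum_iv_i\Big)\log\frac{\sum_iu_i}{\sum_iv_i}\ge\sum_iv_i\log\frac{u_i}{v_i}.$$
Apply it to each $\Lambda^j_x(R^j_x)$, with the pieces in (11) weighted by their traces. Apply it also to the first term of $B_1$, using all the row pieces, whose traces sum to one. Each edge then contributes $\Lambda^j_a(K^j_{ab})+\Lambda^j_b(K^j_{ab})$. This is nonnegative, because on an edge
$$\|Q^j_a\|_K\|Q^j_b\|_K\ge\operatorname{tr}\big(KQ^j_a(Q^j_b)^\top\big)=\operatorname{tr}K .$$
Discarding these contributions leaves
$$B_j\ge(1-\theta)\psi(p^j)\quad(2\le j\le L-2),\qquad B_1\ge(1-\theta)\Big(\log\mathbb E_\nu\|p^1_a\|^2+\mathbb E_\mu\log\|p^1_b\|^2\Big).$$
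Here $\nu(a)=(\mu_1(a)-\theta\mu(a))/(1-\theta)$ is within a factor $2\kappa$ of $\mu(a)$. Lemma 4 gives $B_1\ge-C\delta(p^1)$. Symmetrically, $B_{L-1}\ge-C\delta(p^{L-1})$.

**Step 4: conclusion.** Choose $j\in\{2,\dots,L-2\}$ with the least slack $\psi(p^j)$. For every $i$,
$$\langle p^i_a,p^i_b\rangle-1=\operatorname{tr}\big(g_i\rho_ig_i^{-1}(N_{ab}-I)\big),\qquad g_i\rho_ig_i^{-1}=\Sigma+O(\epsilon).$$
For $c$ small enough, it follows that
$$|\langle p^i_a,p^i_b\rangle-1|\le|\langle p^j_a,p^j_b\rangle-1|+h\|Q^j_a(Q^j_b)^\top-I\| .$$
Lemmas 3(1) and 6 now give $\delta(p^i)\le C\psi(p^j)/\gamma$. Therefore
$$0\ge H(P)-\bar H\ge\Big(\frac{L-3}2-\frac C\gamma\Big)\psi(p^j).$$
When $L$ is at least a sufficiently large multiple of $1/\gamma$, this forces $\psi(p^j)=0$. By Lemma 3(3), $P^j_a$ does not depend on $a$, so $N_{ab}=I$ for all pairs. Lemma 2 gives $E(\mathbf W^*)=M^*$. ∎
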